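# A Least–Squares Temporal Difference Algorithm That Converges on Arbitrary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bradtke and Barto proved that Least–Squares TD (LS TD) converges with probability one on finite absorbing and ergodic Markov chains. We remove the conditions on the chain. We assume bounded features, a discounted value function in their span, and TD errors of bounded variance. We define an algorithm, Weighted Least–Squares TD (WLS TD), that costs $O(m^2)$ per step with $m$ features and converges with probability one on every such chain, on any state space. Its limit is correct at every state visited infinitely often, however rare the visits. Its squared error, summed over any $n$ of the time steps, is $O(m\log^2 n)$ regardless of the elapsed time. A variant attains $O(m\log n)$, which is optimal. On finite ergodic chains WLS TD differs from LS TD by only $o(t^{-1/2})$. We also find the sharp moment condition for LS TD itself. It converges when the return time of the chain has a finite logarithmic moment, and under any weaker moment condition its estimates can be unbounded with probability one.

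**Keywords:** Reinforcement learning, Temporal Difference Methods, Weighted Least–Squares, Null Recurrence

## 1. Introduction

Temporal difference (TD) algorithms (Sutton, 1988) estimate the long–term reward of a Markov chain from its observed transitions. Bradtke and Barto (1996) introduced the least–squares member of this family, LS TD, and proved its probability–one convergence for finite absorbing and ergodic chains. Their proof, like the later extensions known to us, relies on the states being visited with limiting frequencies that are positive wherever something must be learned. Many chains lack this property. A random walk on the integers visits every state infinitely often but spends a vanishing fraction of its time in each. Trials whose start states are chosen by a user need not have limiting frequencies at all.

We introduce an algorithm, Weighted Least–Squares TD (WLS TD), whose convergence requires no stationarity, irreducibility, recurrence, or mixing. It weights each transition according to the novelty of its feature vector. We prove that its parameters always converge, and we bound its error at a state in terms of the number of visits to that state alone. We also show that some change to LS TD is necessary for such a result. On an irreducible recurrent chain with two bounded features and bounded rewards, the LS TD estimate of a value can be unbounded.

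Section 2 states our assumptions, and Sections 3 and 4 review LS TD and earlier convergence results. Section 5 defines WLS TD and proves the main theorems. Section 6 determines how far convergence extends without weights, and Section 7 identifies the optimal error bound.

## 2. Markov Chains on General State Spaces

Let $X$ be any measurable space. At step $t=1,2,\dots$ the chain is in state $x_t$. The learner observes the feature vector $\phi_t=\phi_{x_t}\in\mathbb R^m$ and receives a reward $r_t$. The joint law of the reward and the successor state depends only on $x_t$. The value $V(x)$ is the expected sum of the rewards from $x$ until absorption, if any, discounted by $\gamma$. We take $0\le\gamma<1$ except in one part of Theorem 4.

One notation covers both continuing and trial–based learning. If the transition at step $t$ is into an absorbing state, we set $\gamma_t=0$ and let $x_{t+1}$ be the start state of a new trial. This state may be chosen by any rule that depends on the past. Otherwise we set $\gamma_t=\gamma$. Let $\mathcal F_t$ be the history up to and including $x_t$. We assume the following.

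**Condition 1:** $|\phi_x|\le1$ for all $x$.

**Condition 2:** There is a vector $\theta^*$ with $V(x)=\phi_x'\theta^*$ for all non–absorbing $x$.

**Condition 3:** The TD errors $e_t=r_t+\gamma_t\phi_{t+1}'\theta^*-\phi_t'\theta^*$ satisfy $E[e_t^2\mid\mathcal F_t]\le\sigma^2$.

The Bellman equation gives $E[e_t\mid\mathcal F_t]=0$. After the features are rescaled, all three conditions hold in both convergence theorems of Bradtke and Barto. We do not require linear independence, and $m$ may be much smaller than the number of states. Table 1 collects further notation.

*Table 1.* Notation.

| Symbol | Meaning |
|---|---|
| $v'$, $\lvert v\rvert$ | transpose and Euclidean norm |
| $\omega_t$ | $\phi_t-\gamma_t\phi_{t+1}$ |
| $\theta_t$, $V_t(x)$ | the estimate after $t$ steps, and $\phi_x'\theta_t$ |
| $D$ | an upper bound on $\lvert\theta_0-\theta^*\rvert$, where $\theta_0$ is fixed |
| $\lambda_{\min}$, $\lambda_{\max}$ | extreme eigenvalues of a symmetric matrix |

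## 3. The LS TD Algorithm

The LS TD estimate is

$$\theta_t^{\rm LS}=\Big[\sum_{k\le t}\phi_k\omega_k'\Big]^{-1}\sum_{k\le t}\phi_kr_k .$$

More generally, given $\mathcal F_k$–measurable weights $w_k\in[0,1]$, let

$$A_t=I+\sum_{k\le t}w_k\phi_k\omega_k',\qquad \theta_t=A_t^{-1}\Big[\theta_0+\sum_{k\le t}w_k\phi_kr_k\Big].\tag{1}$$

With all weights equal to 1, this is Recursive Least–Squares TD (RLS TD), started from the identity matrix. For the analysis we define

$$G_t=I+\sum_{k\le t}w_k\phi_k\phi_k',\qquad S_t=\theta_0-\theta^*+\sum_{k\le t}w_k\phi_ke_k,\qquad Q_t=S_t'G_t^{-1}S_t,$$

and we write $\|v\|_t^2=v'G_tv$. Substituting $r_k=\omega_k'\theta^*+e_k$ into (1) gives

$$A_t(\theta_t-\theta^*)=S_t.\tag{2}$$

## 4. Previous Convergence Results

Boyan (2002) extended LS TD to eligibility traces. Nedić and Bertsekas (2003) proved probability–one convergence of the extension on finite chains, Konda (2002) obtained its asymptotic covariance, and Yu (2010) treated off–policy data. Wang and Zhang (2024) removed linear independence from the convergence theorem for ordinary TD. These results allow Condition 2 to fail, but they require a stationary distribution. The finite–time bounds of Tagorti and Scherrer (2015) and of Duan and Wainwright (2022) require mixing as well.

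The closest result for TD learning is that of Lazaric, Ghavamzadeh, and Munos (2012). Without assuming stationarity, they bound the error of a variant of LS TD averaged over the whole trajectory. Our Lemma 1 is a weighted form of their contraction argument. A small average error, however, does not give convergence at a rarely visited state.

More is known when $\gamma=0$, where LS TD is ordinary regression. Under a slightly stronger moment condition, Lai and Wei (1982) proved convergence when $\lambda_{\min}(G_t)/\log\lambda_{\max}(G_t)\to\infty$. They also gave an example of failure in which the inputs track the past noise, and we use that mechanism in Section 6. Abbasi-Yadkori, Pál, and Szepesvári (2011) gave a finite–time form of the bound, in which $Q_t=O(m\log t)$. Khamaru et al. (2021) and Lattimore (2023) showed that adaptively chosen inputs can force such a logarithm. These bounds are uninformative for a feature direction seen fewer than $\log t$ times.

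Our algorithm draws on three further ideas. Bercu and Duflo (1992) and Guo (1996) gave regression weights that decay logarithmically in the cumulative input energy, and Guo proved that the estimates then always converge. Lemma 3(3) follows his argument. The limit need not be correct at recurrent states, because a state visited only at times $2^n$ can receive finite total weight.

Second, He, Zhou, and Gu (2021), building on Auer (2002), sort samples into levels according to their novelty. They obtain time–independent confidence widths for linear bandits and for finite–horizon decision processes with linear transition kernels. For $\gamma=0$ and sub–Gaussian noise, their family of estimators already gives analogues of Theorem 1(3) and of inequality (7) below. We obtain these properties from a single convergent recursion, for an infinite horizon and an unrestricted kernel.

Third, letting a weight persist along the trajectory to keep TD learning stable is the idea behind emphatic TD (Sutton, Mahmood & White, 2016; Hallak et al., 2016).

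## 5. A Weighted Least–Squares Approach to TD Learning

### 5.1. Algorithm WLS TD

A *weight function* is a nondecreasing, right–continuous $f:[0,1]\to[0,1]$ with $f(1)=1$ and

$$\Lambda=\int_0^1\frac{f(\eta)}{\eta}\,d\eta<\infty .$$

Our standard choice is $f(\eta)=(1+\log(1/\eta))^{-2}$, with $f(0)=0$, for which $\Lambda=1$. We measure the novelty of step $t$ by $\ell_t=\phi_t'G_{t-1}^{-1}\phi_t\in[0,1]$. Algorithm WLS TD is (1) with $w_0=0$ and

$$w_t=\max\{f(\ell_t),\ f(t^{-1/2}),\ \gamma w_{t-1}\}.\tag{3}$$

The first term gives an unfamiliar state a large weight, however late it appears. The second makes the weights eventually independent of the state on finite ergodic chains. The third keeps $A_t$ invertible. Figure 1 gives the recursive form, which follows from the Sherman–Morrison formula and costs $O(m^2)$ per step. It requires no knowledge of $\sigma$, $D$, or the chain.

```
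1  Set C = I, H = I, w = 0, θ = θ_0.     (C is A^{-1}, H is G^{-1})
2  for t = 1, 2, ... {
3      Observe φ = φ_t, r = r_t, and ω = φ_t − γ_t φ_{t+1}.
4      ℓ = φ'Hφ
5      w = max{ f(ℓ), f(1/√t), γw }
6      H = H − w Hφφ'H / (1 + wℓ)
7      C = C − w Cφω'C / (1 + w ω'Cφ)
8      θ = θ + w Cφ (r − ω'θ)
9  }
```

*Figure 1.* WLS TD for continuing or trial–based learning.

### 5.2. Properties of the Weights

The four lemmas of this section are proved in Appendix A. The first shows that the algorithm is always well defined, since the denominator in line 7 equals $\det A_t/\det A_{t-1}$.

LEMMA 1 *If $w_{k+1}\ge\gamma w_k$ for all $k$, then for every $v$ and $t$,*

$$\sum_{k\le t}w_k\gamma_k^2(v'\phi_{k+1})^2\le\gamma\|v\|_t^2\qquad\text{and}\qquad v'A_tv\ge\frac{1-\gamma}{2}\|v\|_t^2 .\tag{4}$$

*Consequently $A_t$ is invertible and $\|\theta_t-\theta^*\|_t^2\le4Q_t/(1-\gamma)^2$.*

The noise accumulated in $Q_t$ is governed by $\sum w_kh_k$, where $h_k=w_k\ell_k/(1+w_k\ell_k)$. With unit weights this sum can grow like $m\log t$. With the weights (3) it stays bounded on every path.

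LEMMA 2 *For WLS TD and every sequence of feature vectors, $w_k\to0$ and*

$$\sum_{k=1}^\infty w_kh_k\le K,\qquad\text{where } K=m\Big(5+2\Lambda+\log\frac1{1-\gamma}\Big).$$

Let $g_t=G_t^{-1}S_t$, $a_t=\phi_t'g_{t-1}$, and $Q^*=\sup_{t\ge0}Q_t$.

LEMMA 3 *For any weights,*

$$Q_k=Q_{k-1}+w_kh_ke_k^2+w_k(1-h_k)(2a_ke_k-a_k^2).\tag{5}$$

*For WLS TD and $0<\delta<1$:*

*(1) $Q^*\le(D^2+\sigma^2K)/\delta$ with probability at least $1-\delta$;*

*(2) if $|e_k|\le b$ for all $k$, then $Q^*\le D^2+b^2(K+2\log(1/\delta))$ with probability at least $1-\delta$;*

*(3) $g_t$ converges with probability 1.*

The last lemma shows that the weights retain most of the information in every set of time steps.

LEMMA 4 *For WLS TD, every $v$, and every set $J\subseteq\{1,\dots,t\}$ of $n\ge1$ steps,*

$$f(1/n)\sum_{k\in J}(v'\phi_k)^2\le2\|v\|_t^2 .$$

### 5.3. Convergence of Algorithm WLS TD

THEOREM 1 (CONVERGENCE FOR ARBITRARY MARKOV CHAINS) *Assume Conditions 1–3, and let $f(\eta)>0$ for $\eta>0$. With probability 1:*

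*(1) the WLS TD estimate $\theta_t$ converges to a finite limit $\theta_\infty$;*

*(2) $u'\theta_\infty=u'\theta^*$ for every cluster point $u$ of the sequence $(\phi_t)$;*

*(3) the on–line prediction error $V_{t-1}(x_t)-V(x_t)$ tends to 0.*

*In particular, $V_t(x)\to V(x)$ at every state visited infinitely often, and $\theta_\infty=\theta^*$ whenever the cluster points span $\mathbb R^m$.*

A Harris recurrent chain enters each set of positive invariant measure infinitely often. Hence $\theta_t\to\theta^*$ on every such chain, positive or null, provided no nonzero combination of the features vanishes almost everywhere. Parts (1) and (3) apply even if no state is ever revisited.¹

THEOREM 2 (ERROR BOUND INDEPENDENT OF ELAPSED TIME) *Under the same assumptions, simultaneously for all $t$ and all sets $J\subseteq\{1,\dots,t\}$ of $n\ge1$ steps,*

$$\sum_{k\in J}\big(V_t(x_k)-V(x_k)\big)^2\le\frac{8\,Q^*}{(1-\gamma)^2f(1/n)},\tag{6}$$

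*where $Q^*$ is finite with probability 1 and obeys the bounds of Lemma 3.*

The set $J$ may be chosen after seeing the data. Take the standard $f$, and let $J$ consist of the $N$ visits made so far to a state $x$. Then

$$\big(V_t(x)-V(x)\big)^2\le\frac{8\,Q^*(1+\log N)^2}{(1-\gamma)^2N}.\tag{7}$$

No amount of later experience elsewhere can spoil this accuracy. The exponent 2 can be replaced by $1+\epsilon$, at the price of $\Lambda=1/\epsilon$.

The next theorem shows that nothing is lost asymptotically in the classical setting. It does not assume Condition 2.

THEOREM 3 (AGREEMENT WITH LS TD FOR FINITE ERGODIC CHAINS) *Suppose that the chain is finite and irreducible, each reward is a function of the transition, and the feature vectors satisfy Condition 1 and span $\mathbb R^m$. With the standard $f$, $\sqrt t\,(\theta_t-\theta_t^{\rm LS})\to0$ with probability 1.*

**Proof of Theorem 1:** By Lemma 3 we may fix a path on which $Q^*<\infty$ and $g_t$ converges. Put $d_t=\theta_t-\theta^*$. Lemma 1 and the identity $\|g_t\|_t^2=Q_t$ show that

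$$c=\sup_t\,(2\|d_t\|_t+\|g_t\|_t)<\infty .$$

In particular $(d_t)$ is bounded. Let $d$ and $\tilde d$ be two of its cluster points, and let $v=d-\tilde d$. The norms $\|\cdot\|_t$ increase with $t$, so $\|d\|_s$ and $\|\tilde d\|_s$ are at most $c/2$ for every $s$. Therefore $\sum_kw_k(v'\phi_k)^2<\infty$, and

$$\rho_s=\Big[\sum_{k>s}w_k(v'\phi_k)^2\Big]^{1/2}\to0 .$$

For $t>s$ and any $y$, the Cauchy–Schwarz inequality and the first part of (4) give

$$|v'(G_t-G_s)y|\le\rho_s\|y\|_t,\qquad|v'(A_t-A_s)y|\le2\rho_s\|y\|_t .$$

By (2), $A_td_t=G_tg_t$. Hence $|v'(A_sd_t-G_sg_t)|\le c\rho_s$. Let $t\to\infty$ along subsequences on which $d_t\to d$ and $d_t\to\tilde d$, and subtract. The terms in $g_t$ cancel, leaving $v'A_sv\le2c\rho_s$. By (4), $(1-\gamma)|v|^2\le4c\rho_s$ for every $s$. Thus $v=0$, which proves (1).

Since $f(\ell_t)\le w_t\to0$ and $f$ is nondecreasing and positive away from 0, we have $\ell_t\to0$. Then $(\phi_t'd_{t-1})^2\le\ell_t\|d_{t-1}\|_{t-1}^2\to0$, which is (3). Taking this limit along a subsequence with $\phi_t\to u$ gives (2). ■

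**Proof of Theorem 2:** Apply Lemma 4 with $v=\theta_t-\theta^*$, and then Lemma 1. Finiteness of $Q^*$ follows from Lemma 3(1). ■

**Proof of Theorem 3:** Let $\bar w_t=f(t^{-1/2})=(1+\frac12\log t)^{-2}$. We first show that $w_t=\bar w_t$ for all large $t$. Since $w_k\ge\bar w_t$ for $k\le t$, the ergodic theorem gives $\lambda_{\min}(G_t)\ge ct\bar w_t$ eventually, for some $c>0$. So eventually $\ell_t\le t^{-1/2}$ and $w_t=\max\{\bar w_t,\gamma w_{t-1}\}$. The maximum equals $\bar w_t$ infinitely often, because otherwise $w_t$ would decay geometrically. Since $\bar w_{t+1}/\bar w_t\to1$, it eventually always equals $\bar w_t$.

Let $\xi_k$ be a function of $(x_k,x_{k+1})$ with stationary mean zero, and let $\Xi_t=\sum_{k\le t}\xi_k$. The law of the iterated logarithm for finite chains (Chung, 1967) gives $\Xi_t=O(\sqrt{t\log\log t})$. Summing by parts, with $\bar w_k-\bar w_{k+1}=O(1/(k\log^3k))$, we obtain

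$$\frac1{\bar w_t}\sum_{k\le t}w_k\xi_k=\Xi_t+O\Big(\frac{\sqrt{t\log\log t}}{\log t}\Big),\qquad\frac1{\bar w_t}\sum_{k\le t}w_k=t+O\Big(\frac t{\log t}\Big).\tag{8}$$

Let $\bar A$ and $\bar b$ be the stationary means of $\phi_k\omega_k'$ and $\phi_kr_k$. Using (4) with unit weights, dividing by $t$, and passing to the limit shows that $\bar A$ is invertible. Put $\theta^\circ=\bar A^{-1}\bar b$. Applied to $\phi_k\omega_k'-\bar A$, (8) gives $A_t/(t\bar w_t)=\bar A+O(1/\log t)$. Now take $\xi_k=\phi_k(r_k-\omega_k'\theta^\circ)$. Both $t(\theta_t-\theta^\circ)$ and $t(\theta_t^{\rm LS}-\theta^\circ)$ then have the form

$$[\bar A+O(1/\log t)]^{-1}[\Xi_t+o(\sqrt t)]=\bar A^{-1}\Xi_t+o(\sqrt t).$$

Subtracting proves the theorem. ■

## 6. Convergence and Divergence of Unweighted LS TD

In this section all weights equal 1, and the data consist of independent, identically distributed *cycles* of finite length $\tau$. A cycle is either a trial of an absorbing chain with a fixed start distribution, or an excursion from a recurrent start state. We call the features *nondegenerate* if no nonzero vector is, with probability 1, orthogonal to all the feature vectors of a cycle.

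THEOREM 4 (CONVERGENCE OF LS TD) *Assume Conditions 1–3 and nondegenerate features. LS TD and RLS TD converge to $\theta^*$ with probability 1 if either*

*(1) $\gamma<1$ and $E\log\tau<\infty$; or*

*(2) the chain is absorbing, $\gamma=1$, and $E\sum_{k\le\tau}|r_k|<\infty$.*

This contains both theorems of Bradtke and Barto, because cycle lengths in finite chains have exponential tails. For bounded TD errors, part (1) also follows by combining the arguments of Lai and Wei and of Lazaric et al. The next theorem shows that its moment condition cannot be weakened.

THEOREM 5 (DIVERGENCE OF LS TD) *Let $\psi\ge0$ satisfy $\psi(t)=o(\log t)$. There is a countable, irreducible, recurrent chain with two nondegenerate features, rewards in $[-1,1]$, $V\equiv0$, and a start state $o$, such that:*

*(1) Conditions 1–3 hold, and the return time to $o$ satisfies $E\psi(\tau)<\infty$;*

*(2) for every $\gamma\in[0,1)$, both LS TD and RLS TD have $\limsup_t|V_t(o)|=\infty$ with probability 1.*

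Ending a trial at each return to $o$ gives an absorbing chain with the same estimates. On both chains WLS TD converges to $\theta^*=0$, by Theorem 1.

The construction uses Pólya's urn. The urn starts with one red and one black ball, and each ball drawn is returned together with another of its color. Let $z_k$ be the red fraction before draw $k$, let $y_k$ indicate that draw $k$ is red, and let $\varepsilon_k=y_k-z_k$. Define

$$L_T(c)=\min_\mu\sum_{k\le T}(\varepsilon_k+cz_k-\mu)^2 .$$

Although $\varepsilon_k$ has conditional mean zero, least squares prefers a nonzero slope $c$. The following lemma, proved in Appendix A, measures this preference.

LEMMA 5 *For every $\delta>0$ there is a $\kappa>0$ such that, for each sufficiently large $T$, with probability at least $1-\delta$,*

$$L_T(c)-L_T(1-c)\ge\kappa\log T\qquad\text{for all }|c|\le1/4 .$$

**Proof of Theorem 4:** Let $n_t$ be the number of cycles completed by step $t$. We use the following fact in both parts. If $H_i$ are independent, identically distributed, positive semidefinite matrices, and no $v\ne0$ has $v'H_1v=0$ with probability 1, then eventually $\lambda_{\min}(\sum_{i\le n}H_i)\ge cn$ for some $c>0$. This is the strong law applied to $H_i/(1+\operatorname{tr}H_i)$, whose mean is positive definite. We treat RLS TD first.

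*Part (1).* The fact above gives $\lambda_{\min}(G_t)\ge cn_t$ eventually. By Lemma 1 it suffices to show that $Q_t=o(n_t)$. By (5),

$$Q_t=Q_0+\sum_{k\le t}h_ke_k^2+2M_t-W_t,$$

where $M_t=\sum_{k\le t}(1-h_k)a_ke_k$ and $W_t=\sum_{k\le t}(1-h_k)a_k^2$. A square–integrable martingale converges where its predictable variation $\langle M\rangle_t$ stays bounded, and is $o(\langle M\rangle_t)$ elsewhere (Williams, 1991, Chapter 12). Here $\langle M\rangle_t\le\sigma^2W_t$, so $2M_t-W_t$ is bounded above with probability 1.

Fix $\beta\ge1$. Let $G_k^\beta$ be $\beta I$ plus the sum of $\phi_j\phi_j'$ over the steps $j\le k$ of the cycle containing $k$, and let $h_k^\beta=\phi_k'(G_k^\beta)^{-1}\phi_k$. For large $k$ we have $G_k\succeq G_k^\beta$, so $h_k=\phi_k'G_k^{-1}\phi_k\le h_k^\beta$. Each $h_k^\beta$ is at most the corresponding increment of $\log\det G_k^\beta$, so their sum over a cycle is at most $m\log(1+\tau/\beta)$. The sums of $h_k^\beta e_k^2$ over different cycles are independent and identically distributed. Condition 3 and the strong law give

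$$\limsup_t\frac1{n_t}\sum_{k\le t}h_ke_k^2\le\sigma^2m\,E\log(1+\tau/\beta).$$

The right side tends to 0 as $\beta\to\infty$, by dominated convergence.

*Part (2).* Put $u_k=v'\phi_k$. A completed trial, with steps numbered $1,\dots,\tau$, contributes to $v'A_tv$ the amount

$$\sum_{k\le\tau}u_k(u_k-\gamma_ku_{k+1})=\tfrac12u_1^2+\tfrac12\sum_{k\le\tau}(u_k-\gamma_ku_{k+1})^2 .$$

This quadratic form vanishes only if $u_1=\dots=u_\tau=0$. By the same telescoping, an unfinished trial contributes at least $-|v|^2/2$. Hence $A_t$ is always invertible, and eventually $v'A_tv\ge cn_t|v|^2$ for all $v$.

Within a trial, the partial sums of $e_k$ telescope and are bounded by $\sum_{k\le\tau}|r_k|+2|\theta^*|$, which is integrable. Davis (1970) proved that, for a martingale $M$ started at 0, $E\sup_k|M_k|$ and $E[\sum_k(M_k-M_{k-1})^2]^{1/2}$ are within universal constant factors of each other. So $(\sum_{k\le\tau}e_k^2)^{1/2}$ is integrable. Applying the same result to each coordinate shows that $\max_{s\le\tau}|\sum_{k\le s}\phi_ke_k|$ is integrable, and then $\sum_{k\le\tau}\phi_ke_k$ has mean zero by dominated convergence. The strong law gives $S_t=o(n_t)$, and (2) gives $\theta_t\to\theta^*$.

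Finally, $(A_t-I)(\theta_t^{\rm LS}-\theta_t)=\theta_t-\theta_0$. In both parts the least singular value of $A_t-I$ tends to infinity, so $\theta_t^{\rm LS}\to\theta^*$ as well. ■

**Proof of Theorem 5:** *The chain.* State $o$ has feature vector $(0,1)'$. On leaving $o$, the chain chooses a level $j\ge1$ with probability $p_j$, makes $T_j$ draws from a fresh urn, and returns to $o$. It passes through a resting state before each draw and after the last, so $\tau=2T_j+2$. A state records the level, the contents of the urn, and whether the chain is resting or drawing. Resting states have feature vector 0. A drawing state has feature vector $\frac12(1,z_k/j)'$ and pays $\varepsilon_k$. All other rewards are 0.

Every expected reward is 0, so $V\equiv0$ and Conditions 1–3 hold with $\theta^*=0$. Of any two consecutive states, one is resting, so $\phi_k\phi_{k+1}'=0$. For every $\gamma$, therefore, LS TD minimizes $\sum_{k\le t}(r_k-\phi_k'\theta)^2$, and RLS TD minimizes this sum plus $|\theta-\theta_0|^2$.

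*The constants.* Let $\kappa_j$ come from Lemma 5 with $\delta=2^{-j}$. Set $T_1=1$, and for $j\ge2$ set

$$N_j=\frac{\kappa_j\log T_j}{130j^2},\qquad p_j=\frac{2^j(2T_{j-1}+2)}{N_j}.$$

Choose $T_j>T_{j-1}$ successively, large enough that Lemma 5 applies and

$$p_j\le2^{-j},\qquad p_j\,\psi(2T_j+2)\le2^{-j},\qquad p_j\le2^{-j}p_{j-1}\ \ (j\ge3).$$

This is possible because $\psi(t)=o(\log t)$. Let $p_1=1-\sum_{j\ge2}p_j\ge\frac12$. Then (1) holds.

*Divergence.* For $j\ge2$, consider the first excursion of level $j$. Each of the following events has probability at most $2^{-j}$:

- An excursion of higher level precedes it. This has probability at most $\sum_{i>j}p_i/p_j$.
- Its index among the excursions exceeds $2^j/p_j$. This is Markov's inequality.
- Its draws violate the conclusion of Lemma 5.

By the Borel–Cantelli lemma, with probability 1 none of these occurs for large $j$. Fix such a $j\ge|\theta_0|$, and let $t$ be the last step of that excursion. At most $N_j$ steps precede its first draw.

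Write the estimate at time $t$ as $(2\mu,-2jc)'$. Its prediction at a drawing state of level $j$ is $\mu-cz_k$, so its loss is at least $L_{T_j}(c)$. Suppose that $|c|\le1/4$. Compare it with $\tilde\theta=(2\tilde\mu,-2j(1-c))'$, where $\tilde\mu$ attains $L_{T_j}(1-c)$. As $\tilde\mu$ is the average of $\varepsilon_k+(1-c)z_k$, we have $|\tilde\mu|\le9/4$ and $|\tilde\theta|\le7j$. Each earlier step, and the penalty term, adds at most $64j^2$ to the loss of $\tilde\theta$, and resting states add nothing. Since $N_j\ge1$, that loss is at most

$$L_{T_j}(1-c)+128j^2N_j<L_{T_j}(1-c)+\kappa_j\log T_j\le L_{T_j}(c).$$

This contradicts minimality. Hence $|V_t(o)|=2j|c|>j/2$, which proves (2). ■

## 7. The Optimal Error Bound

The requirement $\Lambda<\infty$ prevents the right side of (6) from growing as slowly as $\log n$. When bounds $D$ and $b\ge|e_k|$ are known, this rate can be reached by combining several copies of WLS TD, in the spirit of He, Zhou, and Gu (2021).

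Copy $j=0,1,\dots$ uses the indicator of $\eta\ge\exp(-2^j)$ as its weight function, so that $\Lambda=2^j$. Denote its estimate and its norm by $\theta_t^{(j)}$ and $\|\cdot\|_{j,t}$. Fix $\delta\in(0,1)$ and put

$$B(s)=D^2+b^2\Big[m\Big(5+4s+\log\frac1{1-\gamma}\Big)+2\log\frac1\delta\Big].$$

The combined estimate $\bar\theta_t$ minimizes the convex function

$$\max_{j:\ 2^j\le1+2\log t}\ \frac{\|\theta-\theta_t^{(j)}\|_{j,t}^2}{B(2^j)}.\tag{9}$$

Copy $j$ coincides with RLS TD until step $\exp(2^{j+1})$, so only $O(\log\log t)$ copies need to be stored.

THEOREM 6 (MATCHING UPPER AND LOWER BOUNDS)

*(1) Assume Conditions 1 and 2 and $|e_k|\le b$, where $b>0$. There is a random variable $Z$, with $P(Z>1)\le\delta$ and $EZ\le2$, such that for all $t$ and all sets $J\subseteq\{1,\dots,t\}$ of $n\ge1$ steps,*

$$\sum_{k\in J}\big(\phi_k'\bar\theta_t-V(x_k)\big)^2\le\frac{32\,Z\,B(1+2\log n)}{(1-\gamma)^2}.$$

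*(2) Let $m$ be even and let $t$ be a multiple of $m/2$. For every algorithm there is a chain, with a rule for starting trials, that satisfies Conditions 1 and 2 with $|e_k|\le2$ and $|\theta^*|^2\le m/(1-\gamma)^2$, and on which*

$$E\sum_{k\le t}\big(V_t(x_k)-V(x_k)\big)^2\ge\frac{m}{192(1-\gamma)^2}\log\frac{(1-\gamma)t}{2m}.$$

Rescaling the rewards in part (2) shows that the coefficient of $\log n$ in part (1), which has order $mb^2/(1-\gamma)^2$, is optimal up to a universal constant. Part (2) is a discounted counterpart of the regression lower bounds cited in Section 4.

**Proof of Theorem 6:** *Part (1).* Let $Z=\sup_jQ^*_j/B(2^j)$, where $Q_j^*$ is $Q^*$ for copy $j$. For $u\ge0$, apply Lemma 3(2) to copy $j$ with failure probability $\delta e^{-u}2^{-j-1}$. Since $(j+1)\log2\le2^j$, the resulting bound is at most $B(2^j)+2b^2u\le(1+u)B(2^j)$. A union bound gives $P(Z>1+u)\le\delta e^{-u}$, which implies both claims about $Z$.

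By Lemma 1, the value of (9) at $\theta^*$ is at most $4Z/(1-\gamma)^2$, and the same must be true at $\bar\theta_t$. The triangle inequality gives

$$\|\bar\theta_t-\theta^*\|_{j,t}^2\le16ZB(2^j)/(1-\gamma)^2$$

for each $j$ appearing in (9). The least $j\ge0$ with $2^j\ge\log n$ satisfies $2^j\le1+2\log n$, and its weight function equals 1 at $1/n$. Lemma 4 for this copy gives the bound.

*Part (2).* We may assume that the logarithm is positive. Use $m/2$ trials of $T=2t/m$ steps each. Trial $i$ has its own urn, which starts with $s=\lceil1/(1-\gamma)\rceil$ balls of each color, and its own pair of feature coordinates. At step $k$ of the trial, when the red fraction is $z$, these coordinates are $(1-\gamma^{T-k+1})(1,z)/\sqrt2$ and all others are 0. At each step a color is chosen, a ball of that color is added, and the reward $y$ indicates red.

In the *urn chain*, red has probability $z$. In the *coin chain* with parameters $(q_i)$, red has probability $q_i$ throughout trial $i$. Let $c_k=(1-\gamma^{T-k+1})/(1-\gamma)$. The red fraction is a martingale in the urn chain, so the two value functions are $c_kz$ and $c_kq_i$. Both are linear in the features, with $|\theta^*|^2\le m/(1-\gamma)^2$. The TD errors are $(y-z)(1+\gamma c_{k+1}/(2s+k))$ and $y-q_i$, each at most 2 in absolute value.

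Draw the $q_i$ independently from the Beta$(s,s)$ distribution. The posterior mean of $q_i$ is then $z$, so the data from the coin chain have exactly the law of the data from the urn chain. The formula for the variance of a Beta distribution gives, at step $k$,

$$E(z-q_i)^2=\frac{E\,q_i(1-q_i)}{2s+k-1}\ge\frac1{6(2s+k-1)} .$$

Any prediction $\hat v$ satisfies $(\hat v-c_kz)^2+(\hat v-c_kq_i)^2\ge c_k^2(z-q_i)^2/2$. Also, $c_k\ge1/(2(1-\gamma))$ for $k\le T-s+1$. So either the urn chain or some coin chain has expected total error at least

$$\frac14\cdot\frac m2\cdot\frac1{4(1-\gamma)^2}\sum_{k=1}^{T-s+1}\frac1{6(2s+k-1)}\ge\frac m{192(1-\gamma)^2}\log\frac T{2s}.$$

Since $s\le2/(1-\gamma)$, the claim follows. ■

## 8. Conclusion

Probability–one convergence of least–squares TD learning does not have to depend on the long–run behavior of the chain. With the weights (3), the parameters converge on every chain, the limit is correct wherever the feature vectors recur, and the error bound at a state depends on its own visit count and not on the elapsed time. Without the weights, a finite logarithmic moment of the return time suffices, and no weaker moment does.

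Except in Theorem 3, we have assumed that the features represent the value function exactly. When they do not, and the chain has no limiting distribution, it is not clear which approximation an algorithm should approach. We leave that question open, along with the extension to eligibility traces.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 1:** For $k<t$ we have $w_k\gamma_k^2\le\gamma w_{k+1}$, and the term with $k=t$ is at most $\gamma|v|^2$. This gives the first part of (4). The Cauchy–Schwarz inequality then gives

$$v'A_tv=\|v\|_t^2-\sum_{k\le t}w_k\gamma_k(v'\phi_k)(v'\phi_{k+1})\ge(1-\sqrt\gamma)\|v\|_t^2\ge\frac{1-\gamma}2\|v\|_t^2 .$$

For $v=\theta_t-\theta^*$, (2) gives $v'A_tv=v'S_t\le\|v\|_t\sqrt{Q_t}$, and the last claim follows. ■

**Proof of Lemma 2:** Let $J$ be any set of $n$ steps, and let $G_k^J=I+\sum_{j\in J,\,j\le k}w_j\phi_j\phi_j'$. Since $G_{k-1}^J\preceq G_{k-1}$, each $k\in J$ satisfies

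$$1+w_k\ell_k\le1+w_k\phi_k'(G^J_{k-1})^{-1}\phi_k=\det G_k^J/\det G_{k-1}^J .$$

The trace of $G_k^J$ is at most $m+n$, so its determinant is at most $(1+n/m)^m$. Therefore

$$\sum_{k\in J}h_k\le\sum_{k\in J}\log(1+w_k\ell_k)\le m\log(1+n/m).\tag{10}$$

Fix $\alpha\in(0,1]$ and let $\eta_\alpha=\min\{\eta:f(\eta)\ge\alpha\}$, which is positive because $\Lambda<\infty$. We count the steps with $w_k\ge\alpha$.

A step with $\ell_k\ge\eta_\alpha$ has $w_k\ell_k\ge\alpha\eta_\alpha$. For any $n$ such steps, (10) and the inequality $\log(1+y)\le\sqrt y$ give $n\alpha\eta_\alpha/2\le\sqrt{mn}$. So there are at most $4m/(\alpha\eta_\alpha)^2$ of them. At most $\eta_\alpha^{-2}$ steps have $k^{-1/2}\ge\eta_\alpha$. Writing $\nu_k=\max\{f(\ell_k),f(k^{-1/2})\}$, we conclude that at most $5m/(\alpha\eta_\alpha)^2$ steps have $\nu_k\ge\alpha$.

By (3), $w_k=\max_{j\le k}\gamma^{k-j}\nu_j$. So $w_k\ge\alpha$ requires a step $j\le k$ with $\nu_j\ge\alpha$ and $\gamma^{k-j}\ge\alpha$. The number of lags $i\ge0$ with $\gamma^i\ge\alpha$ is at most $\sum_i\gamma^i/\alpha=1/(\alpha(1-\gamma))$. Hence

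$$\#\{k:w_k\ge\alpha\}\le\frac{5m}{(1-\gamma)\alpha^3\eta_\alpha^2}.$$

This shows that $w_k\to0$. Applying (10) to these sets gives

$$\sum_kw_kh_k=\int_0^1\sum_{k:\,w_k\ge\alpha}h_k\,d\alpha\le m\int_0^1\log\frac6{(1-\gamma)\alpha^3\eta_\alpha^2}\,d\alpha .$$

We have $\int_0^1\log(1/\alpha)\,d\alpha=1$, and by Fubini's theorem

$$\int_0^1\log\frac1{\eta_\alpha}\,d\alpha=\int_0^1\!\!\int_{\eta_\alpha}^1\frac{d\eta}\eta\,d\alpha=\Lambda .$$

Since $3+\log6<5$, the sum is at most $K$. ■

**Proof of Lemma 3:** The Sherman–Morrison formula gives

$$G_k^{-1}=G_{k-1}^{-1}-\frac{w_kG_{k-1}^{-1}\phi_k\phi_k'G_{k-1}^{-1}}{1+w_k\ell_k}.\tag{11}$$

Together with $S_k=S_{k-1}+w_k\phi_ke_k$, this yields

$$Q_k-Q_{k-1}=2w_ka_ke_k+w_k^2\ell_ke_k^2-\frac{w_k(a_k+w_k\ell_ke_k)^2}{1+w_k\ell_k},$$

which simplifies to (5). Put $\zeta_k=w_k(1-h_k)$, so that $w_k/2\le\zeta_k\le1$. The variables $w_k$, $h_k$, and $a_k$ are $\mathcal F_k$–measurable.

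(1) Let

$$Y_t=Q_t+\sigma^2\Big(K-\sum_{k\le t}w_kh_k\Big)+\sum_{k\le t}\zeta_ka_k^2 .$$

By Lemma 2, $Y_t\ge Q_t\ge0$. By (5) and Condition 3, $Y_t$ is a supermartingale for $(\mathcal F_{t+1})$, and $Y_0\le D^2+\sigma^2K$. The maximal inequality for nonnegative supermartingales proves (1). It also shows that $\sum_kw_ka_k^2<\infty$ with probability 1.

(2) Let $U_t=\sum_{k\le t}\zeta_k(2a_ke_k-a_k^2)$. By Hoeffding's lemma,

$$E\Big[\exp\frac{U_k-U_{k-1}}{2b^2}\,\Big|\,\mathcal F_k\Big]\le\exp\frac{(\zeta_k^2-\zeta_k)a_k^2}{2b^2}\le1 .$$

The same maximal inequality gives $\sup_tU_t\le2b^2\log(1/\delta)$ with probability at least $1-\delta$. Now sum (5) and use Lemma 2.

(3) Let $v_k=\sqrt{w_k}\,G_k^{-1}\phi_k$. By (11), $|v_k|^2\le\operatorname{tr}(G_{k-1}^{-1}-G_k^{-1})$, so $\sum_k|v_k|^2\le m$. From the definition of $g_k$,

$$g_k-g_{k-1}=\sqrt{w_k}\,v_ke_k-\sqrt{w_k}\,v_ka_k .$$

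The first terms form a martingale with second moment at most $\sigma^2m$, which converges. The second terms are absolutely summable, with sum at most $(m\sum_kw_ka_k^2)^{1/2}$. ■

**Proof of Lemma 4:** The steps of $J$ with $\ell_k\ge1/n$ have $w_k\ge f(1/n)$, so they contribute at most $\|v\|_t^2$ to the left side. Each remaining step satisfies $(v'\phi_k)^2\le\ell_k\|v\|_{k-1}^2\le\|v\|_t^2/n$, so these also contribute at most $\|v\|_t^2$ in total. ■

**Proof of Lemma 5:** Since $L_T$ is a quadratic polynomial,

$$L_T(c)-L_T(1-c)=(1-2c)\big(L_T(0)-L_T(1)\big),$$

and $1-2c\ge1/2$ when $|c|\le1/4$. We have $L_T(0)=\sum\varepsilon_k^2-(\sum\varepsilon_k)^2/T$.

The quantity $L_T(1)$ is the sum of squared deviations of $y_1,\dots,y_T$ from their mean. It is at most the corresponding sum for the list $0,1,y_1,\dots,y_T$. The first $k+1$ entries of that list have mean $z_k$, so appending $y_k$ increases the sum by $\varepsilon_k^2(k+1)/(k+2)$. The initial sum is $1/2$. Therefore

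$$L_T(0)-L_T(1)\ge\sum_{k\le T}\frac{\varepsilon_k^2}{k+2}-\frac12-\frac1T\Big(\sum_{k\le T}\varepsilon_k\Big)^2 .$$

The fractions $z_k$ lie in $(0,1)$ and converge to a uniformly distributed limit. So $\chi=\inf_k\min\{z_k,1-z_k\}$ is positive with probability 1, and $|\varepsilon_k|\ge\chi$. Choose $\chi_0>0$ with $P(\chi<\chi_0)\le\delta/2$. The last term above has mean at most $1/4$, so it exceeds $1/(2\delta)$ with probability at most $\delta/2$. Outside these two events, $L_T(0)-L_T(1)\ge\frac12\chi_0^2\log T$ once $T$ is large. Take $\kappa=\chi_0^2/4$. ■

## Notes

1. The proofs of Theorems 1 and 2 use only $|\phi_t|\le1$, the bounds $0\le\gamma_t\le\gamma$, and the two conditional moments of $e_t$. They therefore cover some unbounded features. Suppose that a known positive function $W$ satisfies $|\phi_x|\le W(x)$, $E[e_t^2\mid\mathcal F_t]\le\sigma^2W(x_t)^2$, and $\gamma_tW(x_{t+1})\le\bar\gamma W(x_t)$ with $\bar\gamma<1$. Divide $\phi_t$ and $r_t$ by $W(x_t)$, and replace $\gamma_t$ by $\gamma_tW(x_{t+1})/W(x_t)$. The theorems then apply to $V/W$, with the same $\theta^*$ and with $\bar\gamma$ in place of $\gamma$.
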